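\documentclass[12pt,runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper,margin=3cm]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\inv}{\operatorname{inv}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\myqed}{\hfill$\blacklozenge$}
\renewcommand{\qed}{\hfill$\blacksquare$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Asymptotically Tight Bounds for\\ Limited Permutation Channels of Large Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limited Permutation Channels of Large Radius}
\institute{}
\maketitle

\begin{abstract}
We consider $q$-ary codes of length $n$ correcting $t=\tau rn$ adjacent
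transpositions whose combined effect moves no symbol by more than $r$ positions.
For $r=1$ these are pairwise disjoint transpositions, and for unlimited $t$ the
model is the $\ell_\infty$-limited permutation channel.
Letting first $n\to\infty$ and then $r\to\infty$, we show that the optimal rate is
asymptotic to $\frac1{2r}\log_2\binom{2r+q-1}{2r}$ in two cases:
for all $\tau\ge1/4$, uniformly in the alphabet size, and for every fixed $\tau>0$
when $q/r$ tends to $0$ or to $\infty$.
In the first case the additive error vanishes as well.
This determines the large-radius zero-error capacity however $q$ depends on $r$;
for example, if $q/(2r)\to\kappa\in(0,\infty)$, the capacity tends to
$(1+\kappa)\log_2(1+\kappa)-\kappa\log_2\kappa$.
For unlimited $t$ we also construct covering codes of asymptotically the same rate.
Hence list decoding and randomization bring no asymptotic gain at large radius.
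The main upper bound holds for every $r$ and combines a factorization of
permutations with a Plotkin-type argument.
The exact capacity at a fixed radius remains open.

\keywords{error correction \and zero-error capacity \and adjacent transposition
\and limited permutation channel \and covering code \and Plotkin bound\\\\
{\bf MSC 2020:} 94B25, 94B50, 94B65, 94B75, 05A05}
\end{abstract}

\section{Introduction and preliminaries}
\label{sec:intro}

Packets in a network and particles in a diffusive medium may overtake one another,
but usually only within a limited range.
Langberg, Schwartz, and Yaakobi \cite{langberg} modeled this by an adversary who
permutes the transmitted string so that each symbol ends up at most $r$ positions
from where it started.
Kova\v{c}evi\'{c}, Kiah, and Goyal \cite{kkg} studied the case $r=1$ with an
additional limit on the number of transpositions.
Among the problems they leave open are the zero-error capacity, a sharper converse
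for a linear number of transpositions, and channels with general bounded
displacements.

We address these problems for large displacement radius.
The answer is that, to first order, the channel conveys exactly as much information
as the compositions of consecutive blocks of $2r$ symbols.
This holds for every alphabet size once the number of transpositions is at least
$rn/4$.
If $q$ is much smaller or much larger than $r$, it holds for any fixed positive
multiple of $rn$.

The model and the main theorem are stated in Sections~\ref{sec:model}
and~\ref{sec:main}.
Section~\ref{sec:prop} contains a factorization lemma and some estimates.
Bounds on error-correcting codes (Section~\ref{sec:codes}) and on covering codes
(Section~\ref{sec:cover}) are derived for finite $q$ and $r$, and are shown to meet
as $r\to\infty$ in Section~\ref{sec:limit}.
Section~\ref{sec:conclusion} describes what remains open.

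\subsection{Model description and basic definitions}
\label{sec:model}

Let $q\ge2$ and $r\ge1$ be integers.
For $\bx\in\Z_q^n$ and a permutation $\pi\in S_n$, let $\pi\bx$ be the string having
$x_i$ in position $\pi(i)$.
Write $\|\pi\|\defeq\max_i|\pi(i)-i|$.
Let $\inv(\pi)$ be the number of inversions of $\pi$, which is also the least number
of adjacent transpositions whose product is $\pi$.
For $t\in[0,\infty]$, the possible outputs on input $\bx$ form the set
\begin{equation}
  B_r(\bx;t)\defeq\{\pi\bx\colon \|\pi\|\le r,\ \inv(\pi)\le t\}.
\end{equation}
Both constraints are invariant under $\pi\mapsto\pi^{-1}$, so $\by\in B_r(\bx;t)$ if
and only if $\bx\in B_r(\by;t)$.

A code $\C\subseteq\Z_q^n$ corrects $t$ transpositions at radius $r$ if the sets
$B_r(\bx;t)$, $\bx\in\C$, are pairwise disjoint.
Let $M^\star_{q,r}(n;t)$ be the largest size of such a code, and put
\begin{equation}
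  R^\star_{q,r}(\tau)\defeq\limsup_{n\to\infty}\frac1n\log_2M^\star_{q,r}(n;\tau rn),
  \qquad \tau\in(0,\infty].
\end{equation}
The function $R^\star_{q,1}$ is the one studied in \cite{kkg}.
The value $C_{q,r}\defeq R^\star_{q,r}(\infty)$ is the zero-error capacity of the
channel $\operatorname{LPC}_\infty(r)$ of \cite{langberg}.
Clearly $R^\star_{q,r}(\tau)\ge C_{q,r}$ for all $\tau$.

A set $\D\subseteq\Z_q^n$ is a covering code if it meets $B_r(\bx;\infty)$ for every
$\bx\in\Z_q^n$.
Let $K^\star_{q,r}(n)$ be the least size of such a set, and let
\begin{equation}
  K_{q,r}\defeq\lim_{n\to\infty}\frac1n\log_2K^\star_{q,r}(n).
\end{equation}
The limit exists because a product of covering codes is a covering code.

An adversary who sees the transmitted string can always move it into $\D$.
Thus a code that is decodable into lists of size $\Lambda$ has at most
$\Lambda K^\star_{q,r}(n)$ codewords, and in particular
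\begin{equation}
\label{eq:CK}
  C_{q,r}\le K_{q,r}.
\end{equation}
For the same reason, any scheme with $M$ equiprobable messages succeeds against this
adversary with probability at most $K^\star_{q,r}(n)/M$, even if the encoder and the
decoder share randomness.

\subsection{The main result}
\label{sec:main}

The \emph{composition} of a string is the multiset of its symbols.
Let
\begin{equation}
  F(a,\ell)\defeq\log_2\binom{\ell+a-1}{\ell},
  \qquad
  \Phi_{q,r}\defeq\frac{F(q,2r)}{2r}.
\end{equation}
Thus $2^{F(a,\ell)}$ is the number of compositions of strings of length $\ell$ over
$a$ symbols.

\begin{theorem}
\label{thm:main}
There are absolute constants $c$ and $r_0$ such that the following statements hold
for $r\ge r_0$, with $\varepsilon_r\defeq c\log_2\log_2r/\log_2r$.
\begin{enumerate}
\item[(a)] For every $q\ge2$ and every $\tau\in[\frac14,\infty]$,
\begin{equation}
  \Phi_{q,r}-\varepsilon_r\min\{1,\Phi_{q,r}\}
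  \;\le\; R^\star_{q,r}(\tau)\;\le\;\Phi_{q,r}.
\end{equation}
\item[(b)] Fix $\tau>0$. If $r\to\infty$ and $q=q(r)\ge2$ satisfies $q/r\to0$ or
$q/r\to\infty$, then $R^\star_{q,r}(\tau)\sim\Phi_{q,r}$.
\item[(c)] For every $q\ge2$,
\begin{equation}
  |K_{q,r}-\Phi_{q,r}|\le\varepsilon_r\min\{1,\Phi_{q,r}\}.
\end{equation}
\end{enumerate}
\end{theorem}

The factor $\min\{1,\Phi_{q,r}\}$ means that both the relative and the additive error
vanish.
Some restriction on $\tau$ is necessary when $q$ is proportional to $r$, and the
constant $\frac14$ in (a) cannot be lowered below $e^{-2}=0.135\ldots$; see
Remark~\ref{rem:sharp}.

Put $g(x)\defeq(1+x)\log_2(1+x)-x\log_2x$, with $g(0)=0$.

\begin{corollary}
\label{cor:regimes}
Let $r\to\infty$ and $q=q(r)\ge2$. Each of $C_{q,r}$, $K_{q,r}$, and
$R^\star_{q,r}(\tau)$ with $\tau\ge\frac14$ equals
\begin{equation}
\begin{cases}
  (1+o(1))\,\dfrac{q-1}{2r}\log_2\dfrac rq, & \text{if } q/r\to0,\\[8pt]
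  g(\kappa)+o(1), & \text{if } q/(2r)\to\kappa\in(0,\infty),\\[4pt]
  \log_2\dfrac{eq}{2r}+o(1), & \text{if } q/r\to\infty.
\end{cases}
\end{equation}
\end{corollary}

For instance, the zero-error capacity with $q=2r$ tends to two bits per symbol.

\subsection{Prior work}
\label{sec:prior}

Error-correcting and covering codes for $\operatorname{LPC}_\infty(r)$ were introduced
in \cite{langberg}, and \eqref{eq:CK} is the covering argument of that paper.
Later work has concentrated on $r=1$ \cite{chee,bz1,bz2,kkg}.
There the binary capacity is known to lie between $0.653618$ and $2/3$
\cite{bz1,langberg}.
For large $q$, the loss factor $q2^{-C_{q,1}}$ is asymptotically between the golden
ratio and $1.82561$ \cite{bz2}.
The paper \cite{bz2} also shows how to test block-concatenation codes at any fixed
radius.
Bounds that depend on the number of transpositions were given for $r=1$ in
\cite{kkg}, and for permutations without a displacement limit in \cite{barg}.

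For general $r$, sorting blocks of length $r+1$ gives the basic covering bound
$C_{q,r}\le F(q,r+1)/(r+1)$; cf.\ \cite{langberg}.
By Corollary~\ref{cor:regimes}, this bound is asymptotically twice the capacity when
$q=o(r)$ and one bit too large when $q/r\to\infty$.
At $q=2r$ it tends to $2.754\ldots$ instead of $2$.

When all symbols are distinct, the problem is close to that of permutation codes in
the Chebyshev metric \cite{klove,tamo,baker}.
Balls then have growth factor about $2r/e$ by permanent estimates \cite{tamo,sv}, and
coverings were studied in \cite{farnoud}.
This accounts for the last line of Corollary~\ref{cor:regimes} on the converse side
when $t$ is unlimited and $q\to\infty$ first.
These estimates do not apply when symbols repeat within a window, and they do not take
the number of transpositions into account.

On the achievability side, cycling through disjoint subalphabets and storing
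information in compositions are ideas from \cite{langberg,chee}.
We claim no novelty for them and only choose their parameters.
The new ingredients are the matching upper bounds and coverings.
The block classes in Section~\ref{sec:plotkin} resemble the anticodes of \cite{tamo}.
However, a small distance between two strings does not by itself produce a common
output, still less one that respects the limit $t$ on each side separately; the second
difficulty is noted in \cite{kkg}.
We deal with it by an argument in the style of Koml\'os \cite{komlos}, whose use in
Plotkin-type bounds is due to Wang, Budkuley, Bogdanov, and Jaggi \cite{wang}.

\subsection{Notation and conventions}

From now on $\log=\log_2$, $[n]=\{1,\ldots,n\}$, and $x^+=\max\{x,0\}$.
A string is \emph{sorted} if its symbols are nondecreasing.
We abbreviate
\begin{equation}
  d\defeq2r,\qquad m\defeq\min\{q,d\},\qquad
  \Phi\defeq\Phi_{q,r},\qquad \Psi\defeq\min\{1,\Phi\}.
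\end{equation}
All constants implied by $\bigO(\cdot)$ are absolute.

\section{Properties of bounded permutations and compositions}
\label{sec:prop}

A single use of the channel can rearrange a block arbitrarily only if its length is at
most $r+1$.
The next lemma shows that two rearrangements of a block of length $2r$ nevertheless
have a common output, and that no transpositions are wasted in reaching it.

\begin{lemma}
\label{lem:factor}
Let $\ell\le2r$. Every $\pi\in S_\ell$ can be written as $\pi=\sigma_2\sigma_1$ with
\begin{equation}
  \|\sigma_1\|\le r,\qquad\|\sigma_2\|\le r,\qquad
  \inv(\sigma_1)+\inv(\sigma_2)=\inv(\pi).
\end{equation}
\end{lemma}
\begin{proof}
For $i\in[\ell]$, consider the nonempty integer interval
\[
  I_i\defeq\big[\max\{i,\pi(i)\}-r,\ \min\{i,\pi(i)\}+r\big]\cap[\ell].
\]
A permutation $\sigma$ satisfies $\|\sigma\|\le r$ and $\|\pi\sigma^{-1}\|\le r$ exactly
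when $\sigma(i)\in I_i$ for all $i$.
By Hall's theorem, such a $\sigma$ exists if every interval $[u,v]\subseteq[\ell]$
contains $I_i$ for at most $v-u+1$ indices $i$.
(Intervals suffice, since any union of the $I_i$ splits into maximal intervals.)

Let $\nu$ be the number of these indices.
If $u>1$, each of them has $\max\{i,\pi(i)\}\ge u+r$, so $\nu\le2(\ell-u+1-r)^+$.
If $v<\ell$, each has $\min\{i,\pi(i)\}\le v-r$, so $\nu\le2(v-r)^+$.
When both bounds apply and $\nu>0$, their average gives
\[
  \nu\le(\ell-2r)+(v-u+1)\le v-u+1.
\]
When exactly one applies, it reads $\nu\le2(w-r)^+$ with $w=v-u+1\le2r$, and again
$\nu\le w$.
The case $[u,v]=[\ell]$ is trivial.

Among the admissible $\sigma$, choose one maximizing $\sum_ii\sigma(i)$.
Suppose that $i<j$ and $\pi(i)<\pi(j)$.
Then each endpoint of $I_i$ is at most the corresponding endpoint of $I_j$.
If $\sigma(i)>\sigma(j)$, exchanging these two values would keep $\sigma$ admissible and
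increase the sum.
Hence $\sigma(i)<\sigma(j)$.

Put $\sigma_1=\sigma$ and $\sigma_2=\pi\sigma^{-1}$.
We have shown that a pair whose order is preserved by $\pi$ is reversed in neither
step.
A pair reversed by $\pi$ is reversed in exactly one step.
The numbers of inversions therefore add up.
\qed
\end{proof}

The length $2r$ is best possible: for the reversal of $[2r+1]$, both $I_1$ and
$I_{2r+1}$ equal $\{r+1\}$.
We use the lemma in the following form.
If $\bv=\pi\bu$, then
\begin{equation}
\label{eq:common}
  \sigma_1\bu=\sigma_2^{-1}\bv\in
  B_r(\bu;\inv(\sigma_1))\cap B_r(\bv;\inv(\sigma_2)).
\end{equation}

We also need estimates that are uniform in $q$.
The standard entropy bounds on binomial coefficients
\cite[Ch.~10, Lemma~7]{macwilliams} give, for $a\ge2$ and $\ell\ge1$,
\begin{equation}
\label{eq:entropy}
  0\;\le\; g\Big(\frac{a-1}{\ell}\Big)-\frac{F(a,\ell)}{\ell}
  \;\le\;\frac{\log(8\min\{a-1,\ell\})}{2\ell}.
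\end{equation}

\begin{lemma}
\label{lem:est}
For all $q\ge2$ and $r\ge1$,
\begin{equation}
\label{eq:Psi}
  \Psi\;\ge\;\frac m{2d}\log\Big(1+\frac dm\Big)
  \;\ge\;\max\Big\{\frac m{2d},\ \frac{m\log d}{4d\log m}\Big\}.
\end{equation}
Moreover, for $|\delta|\le\frac12$,
\begin{equation}
\label{eq:perturb}
  g\Big((1+\delta)\frac{q-1}{d}\Big)
  =\Phi+\bigO\Big(|\delta|+\frac{\log m}{m}\Big)\Psi .
\end{equation}
\end{lemma}
\begin{proof}
Let $k=\min\{q-1,d\}$, so that $m/2\le k\le m$. Then
\[
  F(q,d)=\log\binom{d+q-1}{k}\ge k\log\Big(1+\frac dk\Big)
  \ge\frac m2\log\Big(1+\frac dm\Big).
\]
The last expression is smaller than $d$, which proves the first inequality in
\eqref{eq:Psi}.
Both $\log m$ and $\log(1+d/m)$ are at least $1$.
Hence
\[
  \log d\le\log m+\log(1+d/m)\le2\log m\cdot\log(1+d/m),
\]
and the second inequality follows.

Put $x=(q-1)/d$. By \eqref{eq:entropy} and \eqref{eq:Psi},
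\[
  0\le g(x)-\Phi\le\frac{\log(8m)}{m}\Psi .
\]
In particular $\min\{1,g(x)\}\le3\Psi$.
The function $g$ is increasing and concave, $g(0)=0$, and
$yg'(y)=y\log(1+1/y)\le\log e$.
Therefore
\[
  0\le g(\lambda y)-g(y)\le\min\{(\lambda-1)g(y),\log\lambda\}
  \qquad(\lambda\ge1).
\]
It follows that $|g((1+\delta)x)-g(x)|=\bigO(|\delta|)\min\{1,g(x)\}$, which gives
\eqref{eq:perturb}.
\qed
\end{proof}

\section{Bounds on codes correcting $t=\tau rn$ transpositions}
\label{sec:codes}

This section contains the lower bounds and two upper bounds on
$R^\star_{q,r}(\tau)$.
All of them hold for every $q\ge2$ and $r\ge1$.

\subsection{Lower bounds}

\begin{proposition}
\label{prop:lower}
For every integer $\ell\ge1$,
\begin{equation}
\label{eq:guard}
  C_{q,r}\ge\frac{F(q,\ell)}{\ell+d}.
\end{equation}
If in addition $L\le q$ is an integer with $(L-1)\ell\ge d$, then
\begin{equation}
\label{eq:cyclic}
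  C_{q,r}\ge\frac{F(\lfloor q/L\rfloor,\ell)}{\ell}.
\end{equation}
\end{proposition}
\begin{proof}
By the neighborhood of a segment we mean the set of positions within distance $r$ of
it.
Two segments with at least $2r$ positions between them have disjoint neighborhoods.

For \eqref{eq:guard}, alternate arbitrary sorted segments of length $\ell$ with runs of
$d$ zeros.
The nonzero symbols received in the neighborhood of a segment are exactly the nonzero
symbols sent in it, and they determine the segment.

For \eqref{eq:cyclic}, take disjoint subalphabets $A_0,\ldots,A_{L-1}$ of size
$\lfloor q/L\rfloor$.
Concatenate segments of length $\ell$, the $i$th being an arbitrary sorted string over
$A_{i\bmod L}$.
Segments over the same subalphabet have disjoint neighborhoods.
Hence the $i$th segment is recovered by sorting the symbols of $A_{i\bmod L}$ received
in its neighborhood.
\qed
\end{proof}

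Both codes are encoded and decoded one segment at a time, so their complexity is linear
in $n$ for fixed $q$ and $r$.
For small $\tau$ we record the usual Gilbert--Varshamov bound (cf.\ \cite{barg}).

\begin{proposition}
\label{prop:gv}
For $0<\tau<\infty$,
\begin{equation}
  R^\star_{q,r}(\tau)\ge\log q-g(2\tau r)\ge\log\frac{q}{e(1+2\tau r)}.
\end{equation}
\end{proposition}
\begin{proof}
Every string that has a common output with $\bx$ is of the form $\pi\bx$ with
$\inv(\pi)\le2t$.
A permutation is determined by its inversion table, a vector of $n$ nonnegative
integers with sum $\inv(\pi)$.
There are thus at most $\binom{n+\lfloor2t\rfloor}{n}\le2^{ng(2t/n)}$ such strings, and
greedy selection proves the first inequality.
The second follows from $g(x)\le\log(e(1+x))$.
\qed
\end{proof}

\subsection{A Plotkin-type upper bound}
\label{sec:plotkin}

Cut a string of length $n$ into $N=\lfloor n/d\rfloor$ blocks of length $d$ and a tail
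of length less than $d$.
Two strings belong to the same \emph{class} if their tails are equal and their
corresponding blocks have equal compositions.
The number of classes is at most $q^d2^{n\Phi}$.

If $t=\infty$, Lemma~\ref{lem:factor} shows that a class contains at most one codeword.
Two members of a class may, however, be about $rn$ transpositions apart.
We show that $rn/4$ transpositions on each side already leave only a bounded number of
codewords in every class.

\begin{theorem}
\label{thm:plotkin}
For every $q\ge2$, $r\ge1$, and $\tau>\tau_0\defeq\frac14\big(1-\frac1m\big)$,
\begin{equation}
  R^\star_{q,r}(\tau)\le\Phi_{q,r}.
\end{equation}
\end{theorem}
\begin{proof}
By monotonicity we may assume that $\tau<\infty$.

We first define a cost for pairs of blocks.
Let $\bu,\bv\in\Z_q^d$ have the same composition.
Label each symbol of a block by $(a,k)$ if it is the $k$th occurrence of $a$, and let
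$\pi_{\bu\bv}$ map the position of every label in $\bu$ to its position in $\bv$.
Note that $\pi_{\bv\bu}=\pi_{\bu\bv}^{-1}$.
For every unordered pair of distinct such blocks, choose an order $(\bu,\bv)$ and a
factorization $\pi_{\bu\bv}=\sigma_2\sigma_1$ as in Lemma~\ref{lem:factor}.
Set
\[
  \psi(\bu,\bv)=\inv(\sigma_1),\qquad\psi(\bv,\bu)=\inv(\sigma_2),
\]
and let $\psi=0$ on all remaining pairs.
Extend $\psi$ to a bilinear form on real vectors indexed by $\Z_q^d$.
Let $\gamma$ be its Euclidean operator norm, which does not depend on $n$.

Let $P$ be a probability distribution on the blocks of one composition, and draw
$\bu,\bv$ independently from $P$.
Two labels with the same symbol always appear in the same order.
Two labels with different symbols appear in opposite orders in $\bu$ and $\bv$ with
probability $2p(1-p)\le\frac12$, where $p$ is the probability of one of the orders.
A block contains at most $m$ distinct symbols, so by the Cauchy--Schwarz inequality
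there are at most $\frac{d^2}{2}(1-\frac1m)$ pairs of the second kind.
Consequently,
\begin{equation}
\label{eq:diag}
  \psi(P,P)=\frac12\,\mathbb{E}\inv(\pi_{\bu\bv})
  \le\frac{d^2}{8}\Big(1-\frac1m\Big)=\tau_0rd .
\end{equation}

Now let $\C$ correct $\tau rn$ transpositions at radius $r$, where $n\ge d$.
Write $\bx_b$ for the $b$th block of $\bx$, and put
\[
  S(\bx,\bx')\defeq\frac1N\sum_{b=1}^N\psi(\bx_b,\bx'_b).
\]
Let $\bx,\bx'$ be distinct codewords in one class.
Applying \eqref{eq:common} in each block gives a common output that is reached with
$NS(\bx,\bx')$ transpositions from $\bx$ and with $NS(\bx',\bx)$ from $\bx'$.
Since $n\ge Nd$, it follows that
\[
  \max\{S(\bx,\bx'),S(\bx',\bx)\}>\tau rd .
\]
Orient each such pair in a direction in which $S$ exceeds $\tau rd$.

Fix an integer $J$ with $2\gamma/\sqrt J<(\tau-\tau_0)rd$, and suppose that some class
contains at least $2^{2^J}$ codewords.
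A tournament on $2^k$ vertices has a transitive subtournament on $k$ vertices:
repeatedly select a vertex and pass to the larger of its two neighborhoods.
We thus obtain codewords $\bx^1,\ldots,\bx^{2^J}$ in one class with
\begin{equation}
\label{eq:trans}
  S(\bx^i,\bx^{i'})>\tau rd\qquad\text{whenever } i<i'.
\end{equation}

For $0\le j\le J$, split $[2^J]$ into $2^j$ equal intervals, the intervals of depth $j$.
For such an interval $I$, let $P_{b,I}$ be the distribution of $\bx^i_b$ with $i$
uniform in $I$.
If $j<J$, let $I^-$ and $I^+$ be the left and right halves of $I$.
Then
\[
  P_{b,I^-}=P_{b,I}+\Delta_{b,I},\qquad P_{b,I^+}=P_{b,I}-\Delta_{b,I}
\]
for some vector $\Delta_{b,I}$.
Let $\langle\cdot\rangle_j$ denote the average over $b\in[N]$ and over the intervals
$I$ of depth $j$.
The numbers $E_j=\langle\|P_{b,I}\|_2^2\rangle_j$ lie in $[0,1]$ and satisfy
$E_{j+1}-E_j=\langle\|\Delta_{b,I}\|_2^2\rangle_j$.
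Hence $\langle\|\Delta_{b,I}\|_2\rangle_j\le1/\sqrt J$ for some $j<J$.
By bilinearity,
\begin{align*}
  \psi(P_{b,I^-},P_{b,I^+})-\psi(P_{b,I},P_{b,I})
  &=\psi(\Delta_{b,I},P_{b,I^+})-\psi(P_{b,I},\Delta_{b,I})\\
  &\le2\gamma\|\Delta_{b,I}\|_2 .
\end{align*}
For this $j$, \eqref{eq:trans} and \eqref{eq:diag} give
\[
  \tau rd<\big\langle\psi(P_{b,I^-},P_{b,I^+})\big\rangle_j
  \le\tau_0rd+\frac{2\gamma}{\sqrt J},
\]
contrary to the choice of $J$.
Therefore $|\C|\le2^{2^J}q^d\,2^{n\Phi}$, where $J$ does not depend on $n$.
\qed
\end{proof}

\begin{remark}[Radius one]
For $r=1$ the theorem gives $R^\star_{q,1}(\tau)\le\frac12\log\binom{q+1}{2}$ for
$\tau>\frac18$.
For $q=4$ this is $1.660964\ldots$, while the run-based bound of \cite{kkg} equals
$1.692528\ldots$ in that range.
\myqed
\end{remark}

\subsection{An upper bound for fewer transpositions}

When $\tau$ is small, we refine the classes by recording roughly where in a block each
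symbol occurs.

\begin{theorem}
\label{thm:profile}
For every $q\ge2$, $r\ge1$, and $0<\tau<\infty$, with $L\defeq\lceil3/\tau\rceil$,
\begin{equation}
  R^\star_{q,r}(\tau)\le\Phi_{q,r}
  +\min\Big\{\log L,\ \frac{q}{2r}\,L\log\big(e(L+1)\big)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Split a block of length $d$ into $L$ consecutive, possibly empty, cells of length at
most $\lceil d/L\rceil$.
Let $b=\lceil d/(L^2q)\rceil$.
If $n_{j,a}$ is the number of occurrences of $a$ in cell $j$, call the array
$(\lfloor n_{j,a}/b\rfloor)_{j,a}$ the \emph{profile} of the block.

Suppose that $\bu$ and $\bv$ have the same composition and the same profile.
For each $j$ and $a$, match $b\lfloor n_{j,a}/b\rfloor$ occurrences of $a$ in cell $j$
of $\bu$ with as many in cell $j$ of $\bv$.
At most $Lq(b-1)\le d/L$ positions of each block remain.
They carry the same multiset of symbols, so they can be matched as well.
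This gives $\pi\in S_d$ with $\pi\bu=\bv$.
Every inversion of $\pi$ either lies within one cell or involves one of the remaining
positions.
Thus
\[
  \inv(\pi)\le\frac{d(\lceil d/L\rceil-1)}{2}+\frac{d^2}{L}
  \le\frac{3d^2}{2L}\le\tau rd .
\]
By \eqref{eq:common}, two strings of one class whose corresponding blocks have equal
profiles therefore cannot both be codewords.

A given composition admits at most $L^d$ profiles, as is seen by assigning a cell to
each of its $d$ elements.
A profile is also a vector of $Lq$ nonnegative integers with sum at most
$d/b\le L^2q$.
The number of such vectors is $\binom{L^2q+Lq}{Lq}\le(e(L+1))^{Lq}$.
Counting classes and profiles proves the claim.
\qed
\end{proof}

\section{Bounds on covering codes}
\label{sec:cover}

In Lemma~\ref{lem:factor} the common output depends on both blocks.
The blocks of one composition need not lie in a single ball, so the lemma says nothing
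about $K_{q,r}$ or about list decoding.
This section gives two coverings, one suited to small alphabets and one to large
alphabets.

\subsection{Small alphabets}

\begin{proposition}
\label{prop:coversmall}
Let $b\ge1$ be an integer such that $h\defeq r-q(b-1)$ is positive. Then
\begin{equation}
  K_{q,r}\le\frac1{2h}\left(F(q,d)+2\log\binom{\lfloor h/b\rfloor+q}{q}\right).
\end{equation}
\end{proposition}
\begin{proof}
It suffices to cover $\Z_q^{2h}$.
In each half of a string and for each symbol, mark as many occurrences as possible
subject to their number being a multiple of $b$.
At most $u\defeq q(b-1)$ positions in each half stay unmarked.
Rearrange the string into three sorted parts: the marked symbols of the left half, then
all unmarked symbols, then the marked symbols of the right half.

A marked symbol stays in its half.
An unmarked symbol ends in $[h-u+1,h+u]$.
Every displacement is therefore smaller than $h+u=r$.
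Each outer part has at most $\binom{\lfloor h/b\rfloor+q}{q}$ possible values.
The outer parts determine the length of the middle part, which is at most $d$, and so
leave at most $2^{F(q,d)}$ possibilities for it.
\qed
\end{proof}

\subsection{Large alphabets}

For large $q$ there is no room to collect the symbols near a single center.
We give different symbols different centers, chosen at random so that the load is
spread almost evenly.
A small number of exceptional symbols then make the balance exact.

\begin{theorem}
\label{thm:coverlarge}
Let $h\ge1$ be an integer, $L=2h+1$, and let $\ell$ be a positive multiple of $L$ with
$(h+1)\ell\le r$. Put $D=L\ell$ and $s=\lceil L\sqrt{m\ln m}\,\rceil+2L$. Then
\begin{equation}
\label{eq:coverlarge}
  K_{q,r}\le g\Big(\frac qD\Big)+\frac{sL\log(LD)+\log e}{D}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bx$ be a string consisting of $N=JL+2h$ cells of length $\ell$, where $J\ge1$.
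Choose $\theta\colon\Z_q\to\Z_L$ uniformly at random, and put $k=s-2L$.

\smallskip\noindent\emph{Coloring the positions.}
We color the positions of each cell by $\Z_L$ so that every color is used exactly
$\ell/L$ times.
A cell contains at most $m$ distinct symbols; let their multiplicities be
$w_1\ge w_2\ge\cdots$, with ties broken independently of $\theta$.
Declare the first $k$ symbols \emph{exceptional} in this cell, or all of them if there
are at most $k$.
Give every occurrence of any other symbol $a$ the color $\theta(a)$.
If some color is now used more than $\ell/L$ times, erase the colors and declare all
symbols of the cell exceptional.

This can happen only when the cell has more than $k$ distinct symbols.
The number of uses of a given color is then a sum of at most $m$ independent variables
with values in $[0,w_k]$, and its mean is at most $(\ell-kw_k)/L$.
Hoeffding's inequality \cite{hoeffding} bounds the probability that such a sum exceeds
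its mean by $y$ by $\exp(-2y^2/(mw_k^2))$.
The color is therefore overused with probability at most
\[
  \exp\Big(-\frac{2k^2}{L^2m}\Big)\le\frac1{m^2}.
\]
Hence the expected number of exceptional symbols in the cell is at most $k+L/m$.

List the uncolored positions of the cell, grouped by symbol.
Go through this list, using the first color until it has $\ell/L$ positions, then the
second, and so on.
The number of (symbol, color) pairs created in this step exceeds the number of
exceptional symbols by at most $L-1$, so its expectation is at most $s$.
We may thus fix $\theta$, depending on $\bx$, such that at most $sN$ of these pairs are
created in all cells together.

\smallskip\noindent\emph{Moving the symbols.}
The \emph{target} of a position of color $j$ in cell $i$ is the unique integer
$i'\equiv j\pmod L$ with $|i'-i|\le h$.
Call the cells $h+1,\ldots,N-h$ interior.
Each interior cell is the target of $\ell/L$ positions from each of $L$ cells.
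Move these $\ell$ symbols into it and sort them.
Their displacements are smaller than $(h+1)\ell\le r$.

The positions with target at most $h$ lie in the first $2h$ cells, and their number is
$\frac{\ell}{L}\sum_{i=1}^{2h}(2h+1-i)=h\ell$.
Move their symbols into the first $h$ cells, keeping their order.
Each of them moves by at most $h\ell$, the number of other positions in the first $2h$
cells.
Treat the right end symmetrically.
The resulting string $\by$ lies in $B_r(\bx;\infty)$.

\smallskip\noindent\emph{Counting the resulting strings.}
There are $L^q$ choices of $\theta$, and $q^{2h\ell}$ choices for the two ends of $\by$.
The interior of $\by$ is determined by the numbers $n_{i,a}$ of occurrences of $a$ in
the interior cell $i$, and these numbers sum to $JD$.
Call $(i,a)$ \emph{foreign} if $\theta(a)\not\equiv i\pmod L$.
There are $q(L-1)J$ foreign pairs and $qJ$ others.
By the choice of $\theta$, at most $sN$ foreign pairs have $n_{i,a}>0$.

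Let $z=D/(D+q)$ and $\eta=1/(LD)$.
Give an array of nonnegative integers $(n_{i,a})$ the weight $z^{\sum n_{i,a}}\eta^f$,
where $f$ is its number of nonzero foreign entries.
The total weight of all arrays is
\[
  (1-z)^{-qJ}\Big(1+\frac{\eta z}{1-z}\Big)^{q(L-1)J}\le(1-z)^{-qJ}e^{J},
\]
because $z/(1-z)=D/q$.
Every array produced above has weight at least $z^{JD}\eta^{sN}$.
Since $z^{-D}(1-z)^{-q}=2^{Dg(q/D)}$, we obtain
\[
  K^\star_{q,r}(N\ell)\le L^q\,q^{2h\ell}\,2^{JDg(q/D)}\,e^J\,(LD)^{sN}.
\]
Take logarithms, divide by $N\ell=JD+2h\ell$, and let $J\to\infty$.
\qed
\end{proof}

\section{The large-radius limit}
\label{sec:limit}

We now choose the parameters in the preceding constructions.

\begin{lemma}
\label{lem:small}
If $r$ is sufficiently large and $2\le q\le\sqrt r$, then
\begin{equation}
  \Phi-\bigO\Big(\frac{\log\log r}{\log r}\Big)\Psi
  \le C_{q,r}\le K_{q,r}\le
  \Phi+\bigO\Big(\frac{\log\log r}{\log r}\Big)\Psi .
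\end{equation}
\end{lemma}
\begin{proof}
In this range $F(q,d)\le q\log(d+1)\le d$, so $\Psi=\Phi$. Also
\begin{equation}
\label{eq:Fsmall}
  F(q,d)\ge(q-1)\log\Big(1+\frac d{q-1}\Big)\ge\frac q4\log r .
\end{equation}
Apply \eqref{eq:guard} with $\ell=\lceil d/\log r\rceil$. We have
\[
  F(q,d)-F(q,\ell)=\sum_{i=1}^{q-1}\log\frac{d+i}{\ell+i}\le q\log\log r
\]
and $\ell+d=d(1+\bigO(1/\log r))$.
Together with \eqref{eq:Fsmall}, this gives the lower bound.

For the upper bound, apply Proposition~\ref{prop:coversmall} with
$b=\lceil r/(q\log r)\rceil$.
Then $h\ge r(1-1/\log r)$ and $h/b\le q\log r$.
Hence
\[
  \log\binom{\lfloor h/b\rfloor+q}{q}\le q\log\big(e(1+\log r)\big),
\]
and \eqref{eq:Fsmall} applies again.
\qed
\end{proof}

\begin{lemma}
\label{lem:large}
If $m=\min\{q,2r\}$ is sufficiently large, then
\begin{equation}
  \Phi-\bigO\Big(\sqrt{\frac{\log m}{m}}\Big)\Psi
  \le C_{q,r}\le K_{q,r}\le\Phi+\bigO\big(m^{-1/7}\big)\Psi .
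\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:cyclic} with $L=\lceil\sqrt{m/\log m}\,\rceil$ and
$\ell=\lceil d/(L-1)\rceil$, and put $a=\lfloor q/L\rfloor$.
Since $q,d\ge m$,
\[
  \frac{a-1}{\ell}=\frac{q-1}{d}\Big(1+\bigO\Big(\frac1L+\frac Lm\Big)\Big).
\]
By \eqref{eq:Psi}, the error term in \eqref{eq:entropy} is at most
\[
  \frac{L\log(8m)}{2d}\le\frac{L\log(8m)}{m}\Psi .
\]
The lower bound now follows from \eqref{eq:perturb}.

For the upper bound, apply Theorem~\ref{thm:coverlarge} with $h=\lfloor m^{1/7}\rfloor$
and $L=2h+1$, taking for $\ell$ the largest multiple of $L$ not exceeding $r/(h+1)$.
Then
\[
  d\Big(1-\frac1{L+1}\Big)-L^2\le D\le d ,
\]
so $\ell>0$ and $q/D=(1+\bigO(m^{-1/7}))(q-1)/d$.
By \eqref{eq:perturb}, the first term of \eqref{eq:coverlarge} is
$\Phi+\bigO(m^{-1/7})\Psi$.
By \eqref{eq:Psi}, the second term is
\[
  \bigO\Big(L^2\sqrt{m\log m}\;\frac{\log d}{d}\Big)
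  =\bigO\big(m^{-3/14}(\log m)^{3/2}\big)\Psi=\bigO\big(m^{-1/7}\big)\Psi .
\]
This completes the proof.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $q\le\sqrt r$, use Lemma~\ref{lem:small}.
Otherwise $m>\sqrt r$, and Lemma~\ref{lem:large} applies.
In both cases
\[
  \Phi-\varepsilon_r\Psi\le C_{q,r}\le K_{q,r}\le\Phi+\varepsilon_r\Psi
\]
for suitable absolute constants $c$ and $r_0$.
This proves (c) and the lower bounds in (a) and (b).
The upper bound in (a) is Theorem~\ref{thm:plotkin}, because $\tau_0<\frac14$.

For (b), Theorem~\ref{thm:profile} gives $R^\star_{q,r}(\tau)\le\Phi+c_\tau m/d$, where
$c_\tau$ depends only on $\tau$.
If $q/r\to0$, then $m/d=o(\Phi)$ by \eqref{eq:Psi}.
If $q/r\to\infty$, then $m/d\le1$ and $\Phi\ge\log(q/d)\to\infty$.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:regimes}]
By Theorem~\ref{thm:main}, it suffices to evaluate $\Phi$.
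The first case follows from
\[
  (q-1)\log\Big(1+\frac d{q-1}\Big)\le F(q,d)
  \le(q-1)\log\Big(e\Big(1+\frac d{q-1}\Big)\Big).
\]
In the other two cases, \eqref{eq:entropy} gives $\Phi=g((q-1)/d)+o(1)$.
It remains to note that $g$ is continuous and that $g(x)=\log(ex)+o(1)$ as
$x\to\infty$.
\qed
\end{proof}

\begin{remark}[The restrictions in Theorem~\ref{thm:main}]
\label{rem:sharp}
Let $q/(2r)\to\kappa\in(0,\infty)$. Proposition~\ref{prop:gv} gives
\[
  \liminf_{r\to\infty}R^\star_{q,r}(\tau)\ge\log\frac{\kappa}{e\tau},
\]
which exceeds $g(\kappa)$ when $\tau$ is small.
So (b) does not extend to any such $\kappa$.
Moreover, $g(\kappa)-\log(e\kappa)\to0$ as $\kappa\to\infty$.
For every $\tau<e^{-2}$, the conclusion of (a) therefore fails when $\kappa$ is large
enough.
\myqed
\end{remark}

\section{Conclusion and further work}
\label{sec:conclusion}

As the displacement radius grows, the zero-error capacity and the covering rate of the
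limited permutation channel are both asymptotic to $\Phi_{q,r}$, uniformly in the
alphabet size.
The same rate is optimal against $\tau rn$ transpositions for all $\tau\ge\frac14$, and
for every fixed $\tau>0$ when $q/r$ tends to $0$ or to $\infty$.
It is attained asymptotically by product codes that are decoded by counting symbols.

Two questions are not settled here.
First, our bounds meet only as $r\to\infty$.
They do not determine $C_{q,r}$ for any fixed radius, and in particular the radius-one
problem of \cite{kkg} remains open.
Second, when $q$ is proportional to $r$, the limiting rate depends on $\tau$ for small
$\tau$, and we do not know this dependence.
The smallest constant that can replace $\frac14$ in Theorem~\ref{thm:main}(a) lies
between $e^{-2}$ and $\frac14$.

\begin{thebibliography}{99}

\bibitem{baker}
Baker, Z., Bereg, S., Miller, Z., Sudborough, I.H.:
On formulas and bounds for Chebyshev permutation arrays.
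arXiv:2612.20285 (2026)

\bibitem{barg}
Barg, A., Mazumdar, A.:
Codes in permutations and error correction for rank modulation.
IEEE Trans. Inf. Theory \textbf{56}(7), 3158--3165 (2010)

\bibitem{bz1}
Ben Shimon, N., Zabokritskiy, A.L.:
A $q$-ary local criterion for the radius-one limited permutation channel and
almost-optimal binary block-concatenation codes.
arXiv:2606.26905 (2026)

\bibitem{bz2}
Ben Shimon, N., Zabokritskiy, A.L.:
Extinction depth and $q$-ary error-correcting codes for the limited permutation channel.
arXiv:2607.19566 (2026)

\bibitem{chee}
Chee, Y.M., Kiah, H.M., Ling, S., Nguyen, T.T., Vu, V.K., Zhang, X.:
String concatenation construction for Chebyshev permutation channel codes.
In: Proc. IEEE Int. Symp. Inf. Theory (2016)

\bibitem{farnoud}
Farnoud, F., Schwartz, M., Bruck, J.:
Bounds for permutation rate-distortion.
IEEE Trans. Inf. Theory \textbf{62}(2), 703--712 (2016)

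\bibitem{hoeffding}
Hoeffding, W.:
Probability inequalities for sums of bounded random variables.
J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{klove}
Kl{\o}ve, T., Lin, T.-T., Tsai, S.-C., Tzeng, W.-G.:
Permutation arrays under the Chebyshev distance.
IEEE Trans. Inf. Theory \textbf{56}(6), 2611--2617 (2010)

\bibitem{komlos}
Koml\'os, J.:
A strange pigeon-hole principle.
Order \textbf{7}, 107--113 (1990)

\bibitem{kkg}
Kova\v{c}evi\'{c}, M., Kiah, H.M., Goyal, K.:
Bounds on codes correcting adjacent transpositions.
arXiv:2509.06692

\bibitem{langberg}
Langberg, M., Schwartz, M., Yaakobi, E.:
Coding for the $\ell_\infty$-limited permutation channel.
IEEE Trans. Inf. Theory \textbf{63}(12), 7676--7686 (2017)

\bibitem{macwilliams}
MacWilliams, F.J., Sloane, N.J.A.:
The Theory of Error-Correcting Codes.
North-Holland (1977)

\bibitem{sv}
Schwartz, M., Vontobel, P.O.:
Improved lower bounds on the size of balls over permutations with the infinity metric.
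arXiv:1609.05277 (2016)

\bibitem{tamo}
Tamo, I., Schwartz, M.:
Correcting limited-magnitude errors in the rank-modulation scheme.
IEEE Trans. Inf. Theory \textbf{56}(6), 2551--2560 (2010)

\bibitem{wang}
Wang, X., Budkuley, A.J., Bogdanov, A., Jaggi, S.:
When are large codes possible for AVCs?
In: Proc. IEEE Int. Symp. Inf. Theory (2019)

\end{thebibliography}

\end{document}
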